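\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm,natbib,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\hQ}{\widehat{Q}}
\DeclareMathOperator{\var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Off-Policy Evaluation with Limited Access to the\\ Past Policies of a Contextual Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The log of a contextual bandit usually keeps one probability per round, that of the action taken. The estimators that cope best with drifting overlap need much more. They evaluate every past policy at the logged contexts, at a cost that can be quadratic in the number of rounds $T$.

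In this paper, we determine how much of this access is necessary. With $\kappa T$ queries to past policies, chosen in any adaptive way, we find the exact asymptotic minimax variance when only the distribution of the propensities is known. It is governed by the shifted harmonic mean $(\E[1/(e+\kappa)])^{-1}-\kappa$ of the propensity $e$. Non-contextual and contextual inverse-variance weighting are its two endpoints. For non-adaptive logging, we give an unbiased estimator that needs no knowledge of the logger and, for integer $\kappa$, loses a factor of at most $1+1/\kappa$ relative to unlimited access. No procedure can guarantee a smaller factor. We also characterize the finite-sample minimax risk up to universal constants in two cases: without queries for adaptive loggers, and at every budget for every convex class of non-adaptive loggers with finitely many propensity values.
\end{abstract}

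\section{Introduction}
A contextual bandit changes its policy as it runs, so its log is a mixture of data from many policies. A target policy may be well covered in one round and badly covered in the next, and which rounds are good depends on the context. To exploit the good rounds, an analyst needs to know which they are. The usual log does not say. It records how likely the chosen action was in the round where a context appeared, but not how that context would have been treated in other rounds. Finding out means restoring an old model and running it again. We study what such a \emph{query} is worth.

\citet{zhan2021} compare three ways to average doubly robust (DR) scores \citep{dudik2011}: uniformly, with non-contextual inverse-variance (\texttt{MinVar}) weights, and with contextual \texttt{MinVar} weights. Let $e_t(x)$ be the probability that the policy of round $t$ takes the target action in context $x$. For a fixed sequence of policies and outcomes that are pure noise of unit variance, the three variances are
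\begin{equation}\label{eq:three}
\frac1{T^2}\sum_t\E\frac1{e_t(X)}\ \ge\ \Big(\sum_t\frac1{\E[1/e_t(X)]}\Big)^{-1}\ \ge\ \E\frac1{\sum_te_t(X)}=:V^C .
\end{equation}
The last can be far smaller than the others, but its weights involve the cross-propensities $e_s(X_t)$ for all $s$.

\begin{example}\label{ex}
A nearly greedy model is retrained often. It takes the target action with probability $0.99$ in half of the contexts and $0.01$ in the rest, and each context spends about half of any long stretch of rounds on each side. Then $T$ times the variance is $50.5$ for the first two estimators in \eqref{eq:three} and $2$ for the third, which makes about $T^2/2$ queries. Theorem~\ref{thm:bound} shows that the best value possible with $\kappa T$ queries is $(1+2\kappa)/(0.0198+\kappa)$. This equals $10.0$ at $\kappa=0.1$, $2.94$ at $\kappa=1$, and $2.10$ at $\kappa=10$.
\end{example}

Earlier work does not charge for queries. \citet{agarwal2017} propose the analogues of all three estimators for a fixed set of loggers. In that setting \citet{kallus2021} derive the efficiency bound, which depends on the pooled propensity, and \citet{huh2026} optimize unbiased weights. For adaptive data, \citet{zhan2021} and \citet{bibaut2021} extend the weighting of \citet{hadad2021} to contexts. Both use cross-propensities even to compute their non-contextual weights. \citet{lee2024} and \citet{shen2026} prove lower bounds for adaptive data, and these bounds do not depend on access to past policies. We know of no earlier lower bound that does.

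The cost of pooling is familiar in Monte Carlo integration. There, contextual \texttt{MinVar} weighting is the balance heuristic of \citet{veach1995}, and \citet{elvira2015} reduce its cost by pooling within groups. Estimating a reciprocal probability by a waiting time goes back to \citet{haldane1945}. \citet{degroot1959} proves its efficiency for Bernoulli trials, and \citet{neu2013} use it inside a bandit algorithm. Our weights develop this idea by starting the wait from the logged propensity. Our lower bounds use many contexts with unrelated outcomes, as do \citet{robins1997} and \citet{wang2017}. The duality behind Theorems~\ref{thm:zero}(a) and~\ref{thm:general} follows \citet{donoho1994}, \citet{juditsky2009} and \citet{polyanskiy2019}.

\section{Setting}
There are $K\ge2$ actions and an infinite context space $\X$. The history $\mathcal F_t$ consists of $(X_s,W_s,Y_s)_{s\le t}$ and the logger's independent random seed.

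\begin{assumption}\label{assu:data}
The vectors $(X_t,Y_t(1),\dots,Y_t(K))$ are independent and identically distributed, with outcomes in $[-1,1]$. The policy $e_t(\cdot,\cdot)$ is determined by $\mathcal F_{t-1}$. Given $\mathcal F_{t-1}$ and $X_t$, the action $W_t$ is drawn from $e_t(X_t,\cdot)$ independently of the potential outcomes, and $Y_t=Y_t(W_t)$.
\end{assumption}

\noindent This assumption holds throughout. Propensities may be zero, and neither the policies nor the outcomes need be smooth in the context. An \emph{instance} is an environment together with a logger. It is \emph{non-adaptive} if the sequence of policies is fixed. By conditioning, this also covers policies trained on a separate stream of data.

The target is a deterministic policy $\pi$. We write
\[
e_t(x)=e_t(x,\pi(x)),\qquad \bar e(x)=\frac1T\sum_te_t(x),\qquad A_t=\one\{W_t=\pi(X_t)\},
\]
and let $\mu(x)$ and $\sigma^2(x)$ be the mean and variance of $Y(\pi(x))$ given $X=x$. The estimand is $Q=\E[\mu(X)]$.

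The \emph{log} consists of the records $(X_t,W_t,Y_t,p_t)$, where $p_t=e_t(X_t,W_t)$. A \emph{query} names a round $s$ and any context $x$, and returns $e_s(x,\cdot)$. A \emph{procedure} reads the log, makes queries that may depend on earlier answers and on its own randomness, and reports $\hQ$. For a class $\mathcal M$ of instances and $r\in\{1,2\}$, let
\[
R_r(\mathcal M,m)=\inf\ \sup_{\mathcal M}\ \E|\hQ-Q|^r,
\]
where the infimum is over procedures that make at most $m$ queries in expectation under every instance in $\mathcal M$. All our lower bounds remain true if the log contains the whole vector $e_t(X_t,\cdot)$.

\section{Weighting without queries}
We first consider the log alone. Fix distributions $F_1,\dots,F_T$ on $[0,1]$ whose means sum to at least one. Let $\mathcal S$ contain all instances, adaptive or not, in which $e_t(X_t)$ has law $F_t$ for every $t$.

For $\theta\in[0,1]$, let $\tau_t(\theta)$ be the smallest $\tau\ge0$ with $\int\min(1,\tau/e)\,dF_t(e)\ge\theta$, where the integrand is one at $e=0$. Let $\rho$ solve
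\begin{equation}\label{eq:rho}
\sum_t\int e\,\min\{1,\tau_t(\rho)/e\}^2\,dF_t(e)=1,
\end{equation}
and put $\tau_t=\tau_t(\rho)$.

\begin{theorem}\label{thm:zero}
\begin{enumerate}[(a)]
\item We have $\rho/5\le R_1(\mathcal S,0)\le\rho$. The upper bound holds for the estimator $\hQ=\sum_tA_tY_t\min(1,\tau_t/p_t)\big/\sum_t\tau_t$.
\item Suppose $F_t$ is supported on $[\epsilon_t,1]$ with $\epsilon_t>0$. Let $h_t=1/\int e^{-1}dF_t$, $I=\sum_th_t$ and $M=\max_th_t/\epsilon_t$. Then
\[
(\sqrt I+4M)^{-2}\le R_2(\mathcal S,0)\le 1/I,
\]
and the upper bound holds for $\hQ=I^{-1}\sum_th_tA_tY_t/p_t$.
\end{enumerate}
\end{theorem}

\noindent The proof is in Appendix~\ref{app:zero}. Part (a) needs no overlap, and it chooses the weight and the clipping level of each round together. The weights in part (b) are the non-contextual \texttt{MinVar} weights, with the variance proxy averaged over histories. They attain the exact minimax constant whenever $M^2/I\to0$. With a floor $\epsilon_t=Ct^{-\alpha}$, this holds for all $F_t$ if $\alpha<1/3$. It holds for every $\alpha<1$ if the floor binds with probability bounded away from zero.

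\section{Waiting-time weighting}
For a distribution $F$ on $[0,1]$ and $\kappa\ge0$, define the \emph{shifted harmonic mean}
\begin{equation}\label{eq:H}
H_\kappa(F)=\Big(\int\frac{dF(e)}{e+\kappa}\Big)^{-1}-\kappa .
\end{equation}
It rises from the harmonic mean at $\kappa=0$ to the arithmetic mean as $\kappa\to\infty$. Let $G_x$ be the empirical distribution of $e_1(x),\dots,e_T(x)$. The first and last variances in \eqref{eq:three} are $T^{-1}\E[1/H_\kappa(G_X)]$ at these two extremes. We now construct weights for the values in between.

Fix $\kappa>0$. For each record with $A_t=1$, draw $U$ uniformly from $(0,1)$ and rounds $S_1,S_2,\dots$ uniformly from $\{1,\dots,T\}$, all independently. Accumulate mass at rate $p_t$ for a time $U/\kappa$, then at rate $e_{S_1}(X_t)$ for a time $1/\kappa$, then at rate $e_{S_2}(X_t)$ for a time $1/\kappa$, and so on. The weight $\omega_t$ is the time at which the mass reaches one. Explicitly, let $N_t$ be the least $n\ge0$ with $Up_t+\sum_{i\le n}e_{S_i}(X_t)\ge\kappa$. Then $\omega_t=1/p_t$ if $N_t=0$, and otherwise
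\[
\omega_t=\frac1\kappa\Big(U+N_t-1+\frac{\kappa-Up_t-\sum_{i<N_t}e_{S_i}(X_t)}{e_{S_{N_t}}(X_t)}\Big).
\]
This takes $N_t$ queries. A record with $p_t\gg\kappa$ usually keeps its ordinary importance weight, so a record is queried mainly when one would otherwise be tempted to clip it. For a fixed function $\hat\mu:\X\to[-1,1]$, the estimator is
\begin{equation}\label{eq:QW}
\hQ^W=\frac1T\sum_t\widehat\Gamma_t,\qquad \widehat\Gamma_t=\hat\mu(X_t)+A_t\omega_t\{Y_t-\hat\mu(X_t)\}.
\end{equation}

\begin{theorem}\label{thm:wait}
Consider a non-adaptive instance with $\bar e(x)>0$ for all $x$. Then $\hQ^W$ is unbiased and makes exactly $\kappa T$ queries in expectation. Its variance is at most $\E[v(X)]/T$ if $\hat\mu=0$, and equals $\{\var\mu(X)+\E[\sigma^2(X)v(X)]\}/T$ if $\hat\mu=\mu$. Here $v(x)=T^{-1}\sum_t\E[A_t\omega_t^2\mid X_t=x]$ satisfies
\begin{equation}\label{eq:v}
v(x)\le\min\Big\{\frac1{H_0(G_x)},\ \frac2{H_\kappa(G_x)}\Big\},
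\qquad\text{and, for integer }\kappa,\quad
v(x)\le\frac1{\bar e(x)}\Big(1+\frac{1-\bar e(x)}\kappa\Big).
\end{equation}
\end{theorem}

\noindent Thus the second moment of the weights never exceeds that of ordinary importance weights. The weights also support the usual inference, even when every individual policy is deterministic.

\begin{proposition}\label{prop:clt}
Fix $\kappa>0$ and consider non-adaptive instances with $\bar e$ and $\sigma^2$ uniformly bounded away from zero. Then $(\hQ^W-Q)/\var(\hQ^W)^{1/2}\to\mathcal N(0,1)$ in distribution. Wald intervals based on $\widehat V=T^{-2}\sum_t(\widehat\Gamma_t-\hQ^W)^2$ have asymptotic coverage at least nominal, and exactly nominal if $\hat\mu=\mu$.
\end{proposition}

\noindent Both results are proved in Appendix~\ref{app:wait}.

\section{The efficiency bound}
We now show that the shifted harmonic mean limits every procedure, and that the limit is exact. We allow the analyst some prior knowledge of the logger. Partition $\X$ into known infinite strata $j=1,\dots,J$ with probabilities $P_j>0$. Partition the rounds into consecutive phases $b=1,\dots,B$ of lengths $T_b$, with $T_b/T\to\lambda_b>0$. Fix distributions $F_{jb}$ on $[0,1]$ with positive means, and write $F_{tx}=F_{jb}$ when $x$ is in stratum $j$ and $t$ is in phase $b$.

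\begin{assumption}\label{assu:profile}
Almost surely, for almost every context $x$, every $t\le T$ and every $a\in[0,1]$,
\[
\Big|\sum_{s\le t}\big(\one\{e_s(x)\le a\}-F_{sx}([0,a])\big)\Big|\le\delta_TT .
\]
\end{assumption}

\noindent Here $\delta_T$ is any fixed sequence with $\sqrt{(\log T)/T}\ll\delta_T\ll T^{-1/4}$. Let $\mathcal M_T$ be the class of all instances that have the given stratum probabilities and satisfy Assumption~\ref{assu:profile}. The analyst thus knows roughly how often each context receives each propensity, but not in which rounds. Subject to this, the logger may adapt in any way.

\begin{theorem}\label{thm:bound}
For every $\kappa>0$,
\begin{equation}\label{eq:V}
\lim_{T\to\infty}T\,R_2(\mathcal M_T,\kappa T)=V(\kappa):=\inf\Big\{\sum_j\frac{P_j}{\sum_b\lambda_bH_{k_{jb}}(F_{jb})}:\ k_{jb}\ge0,\ \sum_{j,b}P_j\lambda_bk_{jb}=\kappa\Big\}.
\end{equation}
The limit is the same if $\mathcal M_T$ is restricted to non-adaptive instances.
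\end{theorem}

\noindent The proof is in Appendix~\ref{app:bound}. With one stratum and one phase, $V(\kappa)=1/H_\kappa(F)$. On the non-adaptive instances of that class, waiting-time weights come within a factor of two of the bound at every budget, without knowing $F$.

The three variances in \eqref{eq:three} are limiting cases of \eqref{eq:V}. As $\kappa\to0$ we obtain the DR variance if $J=B=1$, and the non-contextual \texttt{MinVar} variance if $J=1$. As $\kappa\to\infty$ we obtain the contextual \texttt{MinVar} variance. We also obtain it at every budget if each $F_{jb}$ is a point mass, as in a tabular problem, where the cross-propensities are already known.

The form of the bound comes from the identity
\begin{equation}\label{eq:variational}
H_\kappa(F)=\inf\Big\{\int e\,u(e)^2\,dF(e)+\kappa\var_F(u):\ u\text{ bounded},\ \int u\,dF=1\Big\}.
\end{equation}
Suppose $Q$ moves by $\theta$, and the mean outcome among records with propensity $e$ moves by $\theta u(e)$. The first term is the information about $\theta$ in one record. It is small if the change is concentrated on records with low propensity. But then the outcome of a context must be correlated with its propensities, and a query exposes this correlation with information $\var_F(u)$.

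We can now state the price of limited access over all non-adaptive loggers. Let
\[
L_T(\kappa,\epsilon)=\inf\ \sup\ \E(\hQ-Q)^2/V^C .
\]
The supremum is over non-adaptive instances with $e_t(x)\ge\epsilon$, $\bar e(x)>0$ and $V^C<\infty$. The infimum is over procedures with at most $\kappa T$ expected queries on these instances.

\begin{corollary}\label{cor:price}
\begin{enumerate}[(a)]
\item For every integer $\kappa\ge1$, $\ \lim_{T\to\infty}L_T(\kappa,0)=1+1/\kappa$.
\item There are universal constants $c>0$ and $T_0$ such that, whenever $T\ge T_0$, $0\le\epsilon\le1/4$, $0\le\kappa\le1$ and $\epsilon+\kappa\ge1/T$,
\[
\frac c{\epsilon+\kappa}\le L_T(\kappa,\epsilon)\le\frac4{\epsilon+\kappa}.
\]
\end{enumerate}
Both upper bounds hold for $\hQ^W$ with $\hat\mu=0$, taking $\omega_t=1/p_t$ if $\kappa=0$.
\end{corollary}

\noindent When the floor vanishes, a linear number of queries is therefore necessary and sufficient to match contextual weighting up to a constant. With a floor $T^{-\alpha}$, $\alpha<1$, the log alone loses a factor of order $T^\alpha$. The floor and the query rate enter the loss through their sum. Queries cannot, of course, improve the benchmark $V^C$ itself.

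\section{Structured loggers}
A logger may have structure that makes some queries more useful than others. For example, its propensities may be constant within batches or monotone in time. The next result covers such knowledge in finite samples.

Let $\mathcal E\subset[0,1]^T$ be any finite set of sequences $\mathbf e=(e_1,\dots,e_T)$, and let $\mathcal V$ be a nonempty closed convex set of distributions on $\mathcal E$. Let $\mathcal M(\mathcal V)$ contain the non-adaptive instances for which the law of $(e_1(X),\dots,e_T(X))$ lies in $\mathcal V$. Batching, monotonicity, prescribed marginals and a bound on $V^C$ are all restrictions of this form.

A \emph{plan} $q$ assigns to each $t$ a decision tree that reads coordinate $t$ of $\mathbf e$ for free and then reads $N^q_t(\mathbf e)$ further distinct coordinates. Let $\mathcal P^q_t$ be the partition of $\mathcal E$ by the leaves of this tree. For $\nu\in\mathcal V$ and $g:\mathcal E\to[-1,1]$, define
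\[
\mathrm{Info}_q(\nu,g)=\sum_t\E_\nu\big[e_t\,\E_\nu[g\mid\mathcal P_t^q]^2\big],\qquad
\mathrm{Cost}_q(\nu)=\sum_t\E_\nu[e_tN_t^q].
\]

\begin{theorem}\label{thm:general}
For $m>0$, let
\[
\rho_m=\sup\big\{\E_\nu g:\ \nu\in\mathcal V,\ |g|\le1,\ \mathrm{Info}_q(\nu,g)\le1+\mathrm{Cost}_q(\nu)/m\ \text{ for every plan }q\big\}.
\]
Then $\rho_m/8\le R_1(\mathcal M(\mathcal V),m)\le2\rho_m$. The upper bound holds for an estimator $\sum_tA_tY_tw_t$ in which $w_t$ depends only on $t$, $p_t$, independent randomness and queries at $X_t$.
\end{theorem}

\noindent The proof is in Appendix~\ref{app:general}. For every such class, coordinating queries across records, choosing them by the outcomes, or using a nonlinear estimator gains at most a constant factor.

\section{Discussion}
The three weighting schemes in \eqref{eq:three} are each optimal for a different state of knowledge about the logger, and \eqref{eq:V} describes the range between them. A system that keeps its old models can recover nearly all the benefit of contextual weighting with a few model evaluations per round. A system that discards them cannot, in general, recover it from the log.

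The results have limits. The lower bounds use rich policies and outcome functions, and queries may be unnecessary when these can be learned accurately. Theorems~\ref{thm:zero} and~\ref{thm:bound} cover adaptive loggers, but their estimators are tuned to the propensity distributions. Waiting-time weights need no such tuning, but, like contextual weights, they evaluate later policies at $X_t$. We therefore prove their guarantees only for policies that were not trained on the evaluated records. We do not know whether the factor two in \eqref{eq:v} can be removed without knowledge of the logger.

\appendix
\section{Auxiliary results}
We use four standard facts.
\begin{itemize}
\item \emph{Van Trees inequality} \citep{gill1995}. Suppose the likelihood is continuously differentiable in $\theta\in[-r,r]$, with bounded score and Fisher information $I(\theta)$. Under the squared-cosine prior on $[-r,r]$, every estimator satisfies $\E(\hat\theta-\theta)^2\ge1/\{\E I(\theta)+10/r^2\}$.
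\item \emph{Two-point bound.} If two parameter values differ by $\Delta$ and the Kullback--Leibler divergence between their data laws is at most $d$, then the average absolute error is at least $(\Delta/2)(1-\sqrt{d/2})$. This combines Le Cam's bound with Pinsker's inequality.
\item \emph{DKW inequality} \citep{massart1990}. The empirical distribution function $\widehat F$ of $n$ independent draws from $F$ satisfies $\Pp(n\|\widehat F-F\|_\infty>z)\le2\exp(-2z^2/n)$.
\item \emph{Minimax theorem} \citep{fan1953}. Let $f(a,c)$ be convex in $a$ on a convex set, and concave and continuous in $c$ on a compact convex set. Then $\inf_a\max_cf=\max_c\inf_af$.
\end{itemize}

\begin{proof}[Proof of \eqref{eq:variational}]
The objective equals $\int(e+\kappa)u^2dF-\kappa$, which is at least $H_\kappa$ by Cauchy--Schwarz. For $\kappa>0$, equality holds at $u(e)=(H_\kappa+\kappa)/(e+\kappa)$. For $\kappa=0$, use these functions with $\kappa\downarrow0$, noting that $H_\kappa\to H_0$ by monotone convergence.
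\end{proof}
\noindent In particular, $H_\kappa$ is nonnegative, nondecreasing and concave in $\kappa$.

\paragraph{Conventions for lower bounds.} The context law is supported in a known finite set, outside of which the policies are fixed. The target action has a deterministic outcome $y_x\in\{-1,1\}$ in context $x$, which we call its label. The other actions have outcome zero and share the remaining probability equally. We reveal $e_t(X_t)$ for all $t$ and discard queries whose answers are already known. Without loss of generality, $|\hQ|\le1$. The \emph{transcript} consists of the log, the procedure's randomness, and its queries and answers.

\begin{lemma}\label{lem:anon}
Let $\Pi$ be a law on a finite set $\mathcal Z$ of types. Split $D|\mathcal Z|$ contexts uniformly at random into groups of size $D$, one for each type, and give each context of type $z$ probability $\Pi(z)/D$. Then the types of $X_1,\dots,X_T$ are independent with law $\Pi$. Suppose a procedure inspects at most $n$ other contexts. Up to a total variation error that vanishes as $D\to\infty$, uniformly in $\Pi$, the logged contexts are a uniformly random tuple of distinct contexts independent of their types, and the other inspected types are independent and uniform on $\mathcal Z$.
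\end{lemma}
\begin{proof}
Given their types, the logged contexts are distinct with probability at least $1-T^2/D$. On this event they are uniform, by symmetry of the random split. Once $k\le T+n$ types have been exposed, any new context has each type with probability within $k/(D|\mathcal Z|-k)$ of $1/|\mathcal Z|$.
\end{proof}

\noindent Suppose the label and the law of the propensities of a context depend only on its type. A procedure can then simulate the names of the contexts, and, when types determine the propensities, also all queries at unlogged contexts. As losses are bounded, we may let $D\to\infty$ and work in this \emph{anonymous experiment}.

\section{Proof of Theorem~\ref{thm:zero}}\label{app:zero}
The map $\tau\mapsto\int\min(1,\tau/e)dF_t$ is continuous and strictly increasing until it reaches one, so $\tau_t(\theta)$ is continuous. The left side of \eqref{eq:rho} is therefore continuous. It is zero at $\rho=0$ and equals $\sum_t\int e\,dF_t\ge1$ at $\rho=1$, so a solution $\rho>0$ exists.

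\subsection{Upper bounds}
Given $\mathcal F_{t-1}$, the term $A_tY_t\min(1,\tau_t/p_t)$ has mean $\int\mu(x)\min\{e_t(x),\tau_t\}\,dP_X(x)$. This differs from $\tau_tQ$ by at most $\int(\tau_t-e_t(x))_+dP_X(x)$. The centered terms are martingale differences with total variance at most one, by \eqref{eq:rho}. Hence
\[
\E|\hQ-Q|\le\frac{1+\sum_t\int(\tau_t-e)_+dF_t}{\sum_t\tau_t}.
\]
Integrate the identity $e\min(1,\tau_t/e)^2+(\tau_t-e)_+=\tau_t\min(1,\tau_t/e)$ and sum over $t$. The numerator is then seen to equal $\rho\sum_t\tau_t$, which gives (a). For (b), the terms $h_t(A_tY_t/p_t-Q)$ are martingale differences with variances at most $h_t^2\int e^{-1}dF_t=h_t$.

\subsection{Lower bounds}
Let $|\theta|<1$, and let $g_t:[0,1]\to[-1,1]$ satisfy $\int g_tdF_t=\theta$ for all $t$. Apply Lemma~\ref{lem:anon} with the label as the type and $\Pi(y)=(1+\theta y)/2$. Let the logger draw the $e_t(x)$ independently from its seed, with density $(1+y_xg_t)/(1+y_x\theta)$ with respect to $F_t$. For every split of the contexts, this instance lies in $\mathcal S$ and has $Q=\theta$. In the anonymous experiment the records are independent. The propensity of record $t$ has law $F_t$, and given that it equals $e$, the label has mean $g_t(e)$ and is observed with probability $e$.

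For (a), let $g_t^*=\min(1,\tau_t/e)$ if $\tau_t>0$, and $g_t^*=\rho\,\one\{e=0\}/F_t(\{0\})$ otherwise. Then $0\le g_t^*\le1$, $\int g_t^*dF_t=\rho$ and $\sum_t\int e(g_t^*)^2dF_t=1$. Compare $g_t=g_t^*/2$ with $g_t=-g_t^*/2$. The divergence between signs with means $z$ and $-z$ is $z\log\frac{1+z}{1-z}\le8z^2/3$ for $0\le z\le1/2$. The total divergence is thus at most $2/3$, and the two-point bound gives $(\rho/2)(1-3^{-1/2})>\rho/5$.

For (b), take $g_t=\theta h_t/e$ on $[\epsilon_t,1]$, with $|\theta|\le\eta/M$ and $0<\eta<1$. The Fisher information is at most $I/(1-\eta^2)$. The van Trees inequality gives the lower bound $\{I/(1-\eta^2)+10M^2/\eta^2\}^{-1}$, whose maximum over $\eta$ is $(\sqrt I+\sqrt{10}M)^{-2}$. \qed

\section{Properties of waiting-time weighting}\label{app:wait}
\subsection{Proof of Theorem~\ref{thm:wait}}
Fix $x$ and let $(E_i)_{i\in\mathbb Z}$ be independent with law $G_x$. Put $r(s)=E_i$ for $(U+i-1)/\kappa\le s<(U+i)/\kappa$. This is a stationary process on the real line with $r(0)=E_0$. Let $\Lambda(a,b)=\int_a^br$ and $\omega=\inf\{s:\Lambda(0,s)\ge1\}$, and let $N$ be the least $n\ge0$ with $UE_0+\sum_{i=1}^nE_i\ge\kappa$. Averaging over $t$ gives $e_t(x)$ the law $G_x$, so for nonnegative $f$,
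\begin{equation}\label{eq:palm}
\frac1T\sum_t\E[A_tf(\omega_t,N_t)\mid X_t=x]=\E[E_0f(\omega,N)].
\end{equation}

\paragraph{Unbiasedness.} The argument is a form of the return-time identity of \citet{kac1947}. Since $\bar e(x)>0$, we have $\Lambda(-\infty,0)=\infty$ almost surely. By stationarity, for $w\ge0$,
\begin{align*}
\E[E_0(\omega-w)_+]&=\int_w^\infty\E\big[r(0)\one\{\Lambda(0,s)<1\}\big]ds\\
&=\E\int_w^\infty r(-s)\one\{\Lambda(-s,0)<1\}\,ds=\E\{1-\Lambda(0,w)\}_+ .
\end{align*}
Setting $w=0$, and then integrating over $w$, gives
\begin{equation}\label{eq:moments}
\E[E_0\omega]=1,\qquad v(x)=\E[E_0\omega^2]=2\int_0^\infty\E\{1-\Lambda(0,w)\}_+\,dw .
\end{equation}
Given $X_t$, the pair $(A_t,\omega_t)$ is independent of the potential outcomes. Thus $\E\hQ^W=\E\hat\mu(X)+\E[\mu(X)-\hat\mu(X)]=Q$. The two variance statements follow from the independence of the $\widehat\Gamma_t$.

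\paragraph{Number of queries.} Let $Z_n=E_1+\dots+E_n$. For $n\ge1$, the event $N\ge n$ is the event $UE_0+Z_{n-1}<\kappa$. Integrating over $U$ and exchanging $E_0$ with $E_n$,
\[
\E[E_0\one\{N\ge n\}]=\E\min\{E_0,(\kappa-Z_{n-1})_+\}=\E[\min(Z_n,\kappa)-\min(Z_{n-1},\kappa)].
\]
The sum over $n$ telescopes to $\E[E_0N]=\kappa$. By \eqref{eq:palm}, the expected total is $\kappa T$.

\paragraph{First bound in \eqref{eq:v}.} Jensen's inequality gives $\{1-\Lambda(0,w)\}_+\le w^{-1}\int_0^w\{1-wr(s)\}_+ds$. Hence $v(x)\le2\int_0^\infty\E(1-wE_0)_+dw=\E[1/E_0]$.

\paragraph{Second bound.} Write $z=E_0/\kappa$, $\phi_1=\int_0^1\exp(-zs)\,ds$ and $\phi_2=\int_0^1(1-s)\exp(-zs)\,ds$. Then $z\phi_1=1-\exp(-z)$ and $z\phi_2=1-\phi_1$. Use $(1-\Lambda)_+\le\exp(-\Lambda)$ in \eqref{eq:moments}, and sum over the intervals on which $r$ is constant. The first interval contributes $\E\phi_2/\kappa$ and the rest form a geometric series, so
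\[
\frac\kappa2v(x)\le\E\phi_2+\frac{(\E\phi_1)^2}{\E[z\phi_1]}=\E[\phi_2+2c\phi_1-c^2z\phi_1],\qquad c=\frac{\E\phi_1}{\E[z\phi_1]} .
\]
Since $\exp(z)\ge1+z$, we have $\phi_1\ge1/(1+z)$. For $z>0$, it follows that
\[
\phi_2+2c\phi_1-c^2z\phi_1=\frac{1-\phi_1(1-cz)^2}z\le\frac{1+2c-c^2z}{1+z},
\]
and the outer inequality extends to $z=0$ by continuity. Let $\beta=\E[1/(1+z)]=\kappa/(H_\kappa+\kappa)<1$. The right side has expectation
\[
\beta+2c\beta-c^2(1-\beta)\le\frac\beta{1-\beta}=\frac\kappa{H_\kappa}.
\]

\paragraph{Third bound.} Given $U$, the function $\{1-\Lambda(0,w)\}_+$ is convex in $(E_i)$. Replacing each $E_i$ by a Bernoulli variable with conditional mean $E_i$ can therefore only increase \eqref{eq:moments}. So suppose that $G_x$ is Bernoulli with mean $\gamma=\bar e(x)$ and that $\kappa$ is an integer. Given $E_0=1$, the count $N$ is the time of the $\kappa$th success, and $\omega=\{U+(N-1)+(1-U)\}/\kappa=N/\kappa$. This has mean $1/\gamma$ and variance $(1-\gamma)/(\kappa\gamma^2)$. Hence $\E[E_0\omega^2]=\gamma^{-1}\{1+(1-\gamma)/\kappa\}$. \qed

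\subsection{Proof of Proposition~\ref{prop:clt}}
Suppose $\bar e\ge\gamma>0$ and $\sigma^2\ge C_0>0$. Since $\exp(-z)\le1-z/2$ on $[0,1]$, Markov's inequality gives $\Pp(N_t>n\mid X_t,A_t=1)\le\exp(\kappa)(1-\gamma/2)^n$. As $\omega_t\le(N_t+1)/\kappa$, the independent variables $\widehat\Gamma_t$ have uniformly bounded fourth moments. By \eqref{eq:moments} and Cauchy--Schwarz, $v\ge1/\bar e\ge1$. Conditioning on $(X_t,A_t,\omega_t)$ then shows that $\sum_t\var\widehat\Gamma_t\ge C_0T$. Lyapunov's theorem gives normality. By Chebyshev's inequality, $T\widehat V-T^{-1}\sum_t\E(\widehat\Gamma_t-Q)^2\to0$ in probability. The subtracted average is at least $T\var\hQ^W$, with equality when $\hat\mu=\mu$. \qed

\section{Proof of the efficiency bound}\label{app:bound}
\subsection{An information inequality}
Fix a context law $P_X$ on a finite set, with all masses at most $T^{-3}$. For each $t$ and $x$, fix a distribution $F_{tx}$ and a function $u_{tx}$ with $|u_{tx}|\le M$. Suppose that $\int u_{tx}dF_{tx}=a_x$ does not depend on $t$ and that $\E a_X=1$. Let $0<\eta\le1/4$, and draw a non-adaptive instance as follows.
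\begin{enumerate}[(i)]
\item Draw $\theta$ from the squared-cosine prior on $[-\eta/M,\eta/M]$.
\item Draw independent labels with $\Pp(y_x=y)=(1+\theta a_xy)/2$.
\item Given the labels, draw the $e_t(x)$ independently, with density $(1+\theta y_xu_{tx})/(1+\theta y_xa_x)$ with respect to $F_{tx}$.
\end{enumerate}

\begin{lemma}\label{lem:info}
Let $v^*=\max_{t,x}\var_{F_{tx}}(u_{tx})$ and $\mathcal I=\sum_t\E\int e\,u_{tX}^2\,dF_{tX}+mv^*$. Every procedure that makes at most $m$ queries on average under this prior satisfies
\[
\{\E(\hQ-Q)^2\}^{1/2}\ge\frac{1-1/T}{\{(1-\eta)^{-6}\mathcal I+10M^2/\eta^2\}^{1/2}}-T^{-3/2}.
\]
\end{lemma}

\begin{proof}
The event $\mathcal D$ that $X_1,\dots,X_T$ are distinct has probability at least $1-1/T$ and is independent of the instance. We condition on $\mathcal D$ and bound the Fisher information $I(\theta)$ of the transcript.

\emph{Step I: the score.} Put $b_x=u_{tx}(e_t(x))$ if $x=X_t$, and $b_x=a_x$ if $x$ is not logged. Given the contexts, $e_t(X_t)$ has law $F_{tX_t}$ for every $\theta$. Given also these propensities and the actions, the labels are independent with means $\theta b_x$. The score of label $x$ is $\ell_x=y_xb_x/(1+\theta y_xb_x)$. It has mean zero and second moment at most $b_x^2/(1-\eta^2)$.

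The score of the transcript together with all labels is $\Sigma_1+\Sigma_2+\Sigma_3$. Here $\Sigma_1=\sum_tA_t\ell_{X_t}$ covers the observed labels, and $\Sigma_3$ is the sum of $\ell_x$ over the hidden labels. The sum $\Sigma_2$ has one term for each query $(s,x)$. With $u=u_{sx}(e_s(x))$ and $a=a_x$, this term is
\[
\frac{y_x(u-a)}{(1+\theta y_xu)(1+\theta y_xa)} .
\]
Given the labels and the earlier transcript, it has mean zero and second moment at most $(1-\eta)^{-4}v^*$. Let $N$ be the number of queries and $\mathcal I_\theta=\E_\theta[\sum_tA_tb_{X_t}^2+Nv^*]$. Orthogonality of martingale differences gives
\begin{equation}\label{eq:S12}
\E_\theta(\Sigma_1+\Sigma_2)^2\le(1-\eta)^{-4}\mathcal I_\theta .
\end{equation}

\emph{Step II: hidden labels.} The conditional mean of $\Sigma_3$ given the transcript so far is a martingale, and it is zero before the first query. The likelihood factorizes over contexts, so a query at $x$ changes only the posterior of $y_x$. Suppose $y_x$ is hidden and currently equals $1$ with posterior probability $q$. Put $f_\pm=(1\pm\theta u)/(1\pm\theta a)$. The answer has density $f=qf_++(1-q)f_-\ge(1-\eta)^2$, and it changes $q$ by $q(1-q)(f_+-f_-)/f$. The two possible values of $\ell_x$ differ by $2b_x/(1-\theta^2b_x^2)$. The martingale increment therefore has absolute value
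\[
\frac{q(1-q)}f\cdot\frac{2|\theta||u-a|}{1-\theta^2a^2}\cdot\frac{2|b_x|}{1-\theta^2b_x^2}\le\frac{\eta|u-a|}{(1-\eta)f}.
\]
Its conditional second moment is at most $\eta^2(1-\eta)^{-4}v^*$. Summing over queries,
\begin{equation}\label{eq:S3}
\E_\theta\big[\E_\theta[\Sigma_3\mid\text{transcript}]^2\big]\le\eta^2(1-\eta)^{-4}\mathcal I_\theta .
\end{equation}

\emph{Step III: conclusion.} The score of the transcript is the conditional mean of $\Sigma_1+\Sigma_2+\Sigma_3$. By \eqref{eq:S12}, \eqref{eq:S3} and the triangle inequality,
\[
I(\theta)\le(1+\eta)^2(1-\eta)^{-4}\mathcal I_\theta\le(1-\eta)^{-6}\mathcal I_\theta .
\]
The prior mean of $\mathcal I_\theta$ is at most $\mathcal I/\Pp(\mathcal D)$. Apply the van Trees inequality given $\mathcal D$, and then remove the conditioning:
\[
\E(\hQ-\theta)^2\ge\frac{\Pp(\mathcal D)^2}{(1-\eta)^{-6}\mathcal I+10M^2/\eta^2}.
\]
Finally, given $\theta$, the value $Q=\sum_xP_X(x)y_x$ has mean $\theta$ and variance at most $T^{-3}$.
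\end{proof}

\subsection{Lower bound in Theorem~\ref{thm:bound}}
Consider families $u=(u_{jb})$ of bounded functions with $\int u_{jb}dF_{jb}=a_j$ for all $b$, where $\sum_jP_ja_j=1$. For an allocation $k$ as in \eqref{eq:V}, let
\[
\Psi(u,k)=\sum_{j,b}P_j\lambda_b\Big\{\int e\,u_{jb}^2\,dF_{jb}+k_{jb}\var_{F_{jb}}(u_{jb})\Big\},\qquad I_j=\sum_b\lambda_bH_{k_{jb}}(F_{jb}).
\]
By \eqref{eq:variational} and Cauchy--Schwarz, $\inf_u\Psi(u,k)=\inf_a\sum_jP_ja_j^2I_j=(\sum_jP_j/I_j)^{-1}$. The function $\Psi$ is convex in $u$ and affine in $k$. By the minimax theorem, for every $\zeta>0$ there is a family $u$ with
\[
\sum_{j,b}P_j\lambda_b\int e\,u_{jb}^2\,dF_{jb}+\kappa\max_{j,b}\var_{F_{jb}}(u_{jb})=\max_k\Psi(u,k)\le\frac1{V(\kappa)}+\zeta .
\]

Use this family in Lemma~\ref{lem:info}, with $T^3$ equally likely contexts in each stratum and $\eta=\delta_T/12$. The densities in (iii) are within $3\eta=\delta_T/4$ of one. Given $\theta$ and the labels, apply the DKW inequality with $z=\delta_TT/(2B)$ to every initial segment of every phase, for each of the $JT^3$ contexts. Assumption~\ref{assu:profile} then fails with prior probability at most $2JT^4\exp\{-T\delta_T^2/(2B^2)\}$, which decays faster than every power of $T$.

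Take a procedure with budget $\kappa T$ on the non-adaptive instances of $\mathcal M_T$. It never makes more than $JT^4$ new queries, so it makes at most $\kappa T+o(1)$ on average under the prior. Its Bayes risk exceeds its largest risk on those instances by at most $o(1/T)$. We have $\mathcal I\le T\{1/V(\kappa)+\zeta+o(1)\}$, $\eta\to0$ and $M^2/\eta^2=o(T)$. Lemma~\ref{lem:info} gives $\liminf_TTR_2\ge\{1/V(\kappa)+\zeta\}^{-1}$. Now let $\zeta\downarrow0$.

\subsection{Upper bound in Theorem~\ref{thm:bound}}
By concavity, replacing $k_{jb}$ with $(1-\zeta)k_{jb}+\zeta\kappa$ increases the objective in \eqref{eq:V} by a factor of at most $1/(1-\zeta)$. It is therefore enough to attain the objective for a fixed allocation with all $k_{jb}>0$.

\paragraph{The procedure.} Fix an integer $L\ge2$. Split phase $b$ into $L$ consecutive blocks of $n_b=\lfloor T_b/L\rfloor$ rounds, and ignore the remainder. Within stratum $j$ and phase $b$, drop the indices, let $\gamma$ be the mean of $F$, and put $H=H_k(F)$ and $u(e)=(H+k)/(e+k)$. Then
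\begin{equation}\label{eq:ids}
e\,u(e)+k\{u(e)-1\}=H\ \text{ for all }e,\qquad\int u\,dF=1,\qquad\int e\,u^2dF+k\var_F(u)=H .
\end{equation}
For a record in block $l$ with $A_t=1$, round $k/\gamma$ at random to an adjacent integer $N_t$ with mean $k/\gamma$. If $l>1$, query $N_t$ independent uniform rounds $S_i$ of block $l-1$ at $X_t$. Set
\[
w_t=\one\{l<L\}\,u(p_t)+\one\{l>1\}\sum_{i=1}^{N_t}\{u(e_{S_i}(X_t))-1\},\qquad
\hQ=\sum_t\frac{\lambda_b}{(L-1)n_bI_j}A_tY_tw_t,
\]
where $(j,b)$ are the stratum and phase of record $t$. Each term uses only the policies up to its own round. After adding the procedure's draws for earlier records to $\mathcal F_{t-1}$, we can write $\hQ$ as a martingale plus a sum of conditional means, for any adaptive logger.

\paragraph{Conditional means.} Fix a context $x$ satisfying Assumption~\ref{assu:profile}, and let $\widehat G_l[f]$ be the average of $f(e_s(x))$ over block $l$. For continuously differentiable $f$, integration by parts gives $\widehat G_l[f]=\int f\,dF+O(\delta_T)$, uniformly over $x$ and the instance. Summing over the rounds of one phase and using \eqref{eq:ids},
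\begin{align*}
\sum_t\E[A_tw_t\mid\mathcal F_{t-1},X_t=x]
&=n_b\sum_{l<L}\Big\{\widehat G_l[eu]+\frac{\widehat G_{l+1}[e]}\gamma\,k\,\widehat G_l[u-1]\Big\}\\
&=n_b\sum_{l<L}\Big\{H+\Big(\frac{\widehat G_{l+1}[e]}\gamma-1\Big)k\,\widehat G_l[u-1]\Big\}\\
&=(L-1)n_b\{H+O(\delta_T^2)\}.
\end{align*}
The total weight of $x$ over all phases is thus $\sum_b\lambda_bH_{k_{jb}}(F_{jb})/I_j+O(\delta_T^2)=1+O(\delta_T^2)$. Multiply by $\mu(x)$ and integrate over $x$. The conditional means sum to $Q+O(\delta_T^2)=Q+o(T^{-1/2})$.

\paragraph{Variance and cost.} The queried terms in $w_t$ are bounded and conditionally independent, with mean $O(\delta_T)$ and second moment $\var_F(u)+O(\delta_T)$. Over one phase, therefore,
\[
\sum_t\E[A_tw_t^2\mid\mathcal F_{t-1},X_t=x]\le Ln_b\Big\{\int e\,u^2dF+k\var_F(u)+O(\delta_T)\Big\}=Ln_b\{H+O(\delta_T)\}.
\]
Since $|Y_t|\le1$, the martingale has variance at most
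\[
\frac{1+o(1)}T\Big(\frac L{L-1}\Big)^2\sum_j\frac{P_j}{I_j}.
\]
The expected number of queries is $\{1+O(\delta_T)\}\sum_{j,b}P_j(L-1)n_bk_{jb}$, which is below $\kappa T$ for large $T$. Letting $L\to\infty$ after $T\to\infty$ completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:price}}
\emph{Part (a).} The upper bound is the last inequality in \eqref{eq:v}. For the lower bound, apply the non-adaptive case of Theorem~\ref{thm:bound} with $J=B=1$ and $F$ Bernoulli with mean $\gamma$. Its instances have $TV^C\to1/\gamma$ uniformly, and $\gamma/H_\kappa(F)=1+(1-\gamma)/\kappa$. Let $\gamma\downarrow0$.

\emph{Part (b).} If $\kappa=0$, ordinary importance weighting has risk at most $1/(T\epsilon)\le V^C/\epsilon$. If $\kappa>0$, bound the convex function $1/(e+\kappa)$ by its chord on $[\epsilon,1]$. This gives
\[
H_\kappa(G_x)\ge\frac{\epsilon+\kappa\bar e(x)}{1+\epsilon+\kappa-\bar e(x)}\ge\frac{(\epsilon+\kappa)\bar e(x)}2,
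\]
and the upper bound follows from \eqref{eq:v}.

For the lower bound, apply Lemma~\ref{lem:info} with $T^3$ equally likely contexts, $F$ uniform on $\{\epsilon,1/2\}$, $u=2\,\one\{e=\epsilon\}$ and $\eta=1/4$. Given $\theta$ and the labels, each $e_t(x)$ has mean at least $2/9$. By Hoeffding's inequality, $\bar e(x)\ge1/5$ for all $x$ except with exponentially small probability, and then $V^C\le5/T$. As before, the exceptional event has a negligible effect on cost and risk. Hence $\mathcal I\le T(2\epsilon+\kappa)+1\le3T(\epsilon+\kappa)$ for large $T$. Some instance with $V^C\le5/T$ therefore has risk at least a universal constant times $1/\{T(\epsilon+\kappa)\}$. \qed

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}
Small positive constant functions $g$ are feasible, so $\rho_m>0$.

\subsection{Upper bound}
Identify $(\nu,g)$ with $(\nu,\chi)$, where $\chi=g\nu$ is a signed measure. These pairs form a compact convex set. On each leaf $C\in\mathcal P_t^q$ the coordinate $e_t$ has a constant value $e_t(C)$, and
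\[
\mathrm{Info}_q=\sum_t\sum_{C\in\mathcal P^q_t}e_t(C)\frac{\chi(C)^2}{\nu(C)},
\]
with $0/0=0$. This is continuous and jointly convex in $(\nu,\chi)$.

For a given pair, let $s=\max_q\{\mathrm{Info}_q-\mathrm{Cost}_q/m\}$. The plan without queries shows that $s\ge0$. The function $g/\max(1,s)$ is feasible in the definition of $\rho_m$, so $\chi(\mathcal E)\le\rho_m(1+s)$. There are finitely many plans. By the minimax theorem, there is a distribution $\xi$ over them such that, for all $(\nu,\chi)$,
\begin{equation}\label{eq:xi}
\chi(\mathcal E)-\rho_m\,\E_{q\sim\xi}\mathrm{Info}_q+\frac{\rho_m}m\,\E_{q\sim\xi}\mathrm{Cost}_q\le\rho_m .
\end{equation}
Taking $\chi=0$ shows that the expected cost is at most $m$ for every $\nu\in\mathcal V$.

Now consider families $f=(f_t^q)$ of $\mathcal P_t^q$-measurable functions with values in $[-1,1]$. Put
\[
h_f=\E_{q\sim\xi}\sum_te_tf_t^q,\qquad d_f=\E_{q\sim\xi}\sum_te_t(f_t^q)^2 .
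\]
Maximizing leaf by leaf gives $\E_\xi\mathrm{Info}_q=\max_f\{2\int h_f\,d\chi-\int d_f\,d\nu\}$. Drop the cost term in \eqref{eq:xi} and apply the minimax theorem again. There is a single $f$ with
\[
\int(1-2\rho_mh_f)\,d\chi+\rho_m\int d_f\,d\nu\le\rho_m\qquad\text{for all }(\nu,\chi).
\]
Maximizing over $|\chi|\le\nu$ gives $\int|1-2\rho_mh_f|\,d\nu\le\rho_m(1-d)$, where $d=\int d_f\,d\nu$.

For each record with $A_t=1$, draw $q\sim\xi$ independently, run its $t$th tree at $X_t$, and let $w_t$ be the value of $2\rho_mf_t^q$ at the leaf reached. The estimator $\sum_tA_tY_tw_t$ has absolute bias at most $\rho_m(1-d)$ and variance at most $4\rho_m^2d$. Its mean absolute error is at most $\rho_m(1-d+2\sqrt d)\le2\rho_m$.

\subsection{Lower bound}
Take a feasible pair $(\nu,g)$ with $\E_\nu g>0$. For $c\in\{0,1/2\}$, apply Lemma~\ref{lem:anon} with types $(y,\mathbf e)$ and
\[
\Pi_c(y,\mathbf e)=\nu(\mathbf e)\{1+c\,y\,g(\mathbf e)\}/2 .
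\]
These instances lie in $\mathcal M(\mathcal V)$ and have $Q=c\,\E_\nu g$. Stopping a procedure after $n$ queries changes its risk by at most $2m/n$. For fixed $n$, its expected number of queries in the anonymous experiment is at most $m+o(1)$ as $D\to\infty$. It therefore suffices to bound the risk in that experiment, and then let $n\to\infty$.

Let $C_t\subset\mathcal E$ be the set of sequences that agree with the revealed propensities of record $t$. Let $g_t=\E_\nu[g\mid C_t]$, and let $N_t$ count the queries at that record. The likelihood ratio of the transcript, for $c=1/2$ against $c=0$, is $\prod_{t:A_t=1}(1+Y_tg_t/2)$.

Work under $c=0$. Condition on the types and actions of all other records, the label of record $t$, and the procedure's randomness. The sequence of record $t$ still has law $\nu$, and on $A_t=1$ its queries follow a fixed decision tree. The conditional mean of $A_tg_t$ is thus $\E_\nu[e_tg]$ whatever the label, so $\E[A_tY_tg_t]=0$. Also, $\E[A_t(g_t^2-N_t/m)]$ is at most its largest value over trees. Summing these maxima over $t$ gives
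\[
\sum_t\E[A_tg_t^2]\le\max_q\{\mathrm{Info}_q-\mathrm{Cost}_q/m\}+\frac1m\sum_t\E[A_tN_t]\le2+o(1).
\]
Since $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$, the Kullback--Leibler divergence is at most $1/2+o(1)$. In the limit, the two-point bound gives a risk of at least $\E_\nu g/8$. Take the supremum over feasible pairs. \qed

\end{document}
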